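# Exact convergence thresholds for interior proximal methods and central paths in linear second-order cone programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan and Chen proved that the exact interior proximal algorithm converges on a linear second-order cone program if its trace-type Bregman distance is continuous up to the boundary. We determine how far this hypothesis can be weakened. We consider strictly feasible, solvable problems over products of second-order cones, with step sizes of divergent sum. For the distances generated by $\operatorname{tr}\phi(x)$ and by $\phi(\det x)$, the algorithm converges on every such problem if and only if $t\phi'(t)$ has a finite limit at zero. In each family, a single problem with at most five variables detects every failure. For bounded solution sets we find a second threshold. Take a trace-type distance with $\phi'(t)\sim -t^{-1-q}$, $q>0$, and put $\omega(t)=t^{1+q/2}(\phi'(t)+t^{-1-q})$. If $\omega$ has a finite limit at zero, the algorithm converges on every problem with a bounded solution set. If $\omega$ has no limit, finite or infinite, then with bounded steps it diverges on one such problem, which depends only on $q$.

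**Keywords:** Second-order cone programming; Interior proximal methods; Central path; Bregman distance; Nonconvergence

## 1. Introduction

The problem studied here is the linear second-order cone program (SOCP)

$$
\min\ f(x):=\langle c,x\rangle\quad\text{s.t.}\quad Ax=b,\quad x\in\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_d},\tag{1}
$$

where $\mathcal K^n=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}:x_1\ge\|x_2\|\}$. We write $\mathcal V=\{x:Ax=b\}$, and $X_*$ and $f_*$ for the solution set and the optimal value. Let $h$ be a convex function on $\mathcal K$ with Bregman distance

$$H(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle .$$

From a point $x^0\in\mathcal V\cap\operatorname{int}\mathcal K$, the exact interior proximal algorithm (IPA) and the central path are defined by

$$
x^k=\operatorname*{argmin}_{x\in\mathcal V}\{\lambda_kf(x)+H(x,x^{k-1})\},\qquad 
x(\tau)=\operatorname*{argmin}_{x\in\mathcal V}\{\tau f(x)+H(x,x^0)\}.\tag{2}
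$$

Pan and Chen [1], building on Auslender and Teboulle [2], construct $h$ from a univariate function $\phi$ in two ways, as $\phi(\det x)$ and as $\operatorname{tr}\phi(x)$. Their third construction reverses the arguments of $H$ and is not considered here. They show that the iterates lie on the central path. They deduce convergence for $\operatorname{tr}\phi(x)$ when $\phi$ is finite at zero [1, Theorem 5.2(a)]. This excludes every barrier, including all distances of determinant type.

Earlier convergence results are of several kinds. For linear programming, broad classes of separable barriers give convergent paths [3,4]. For semidefinite programming, convergence is known for distances that are continuous up to the boundary [5]. It is also known for the logarithmic barrier and the entropy, by algebraic and o-minimal arguments [6–8]. Chen, Fan and So [9] recently treated separable kernels under subanalyticity assumptions. The classical Fejér argument does not extend to curved domains; see [1, Example 4.7] and [10].

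In the negative direction, central paths can diverge for nonlinear convex objectives [11]. For a linear objective, Bolte and Pauwels [12] and Li and Wei [13] obtain divergence on a polytope by designing a nonseparable kernel. These examples do not concern distances generated by a univariate function, and we know of no earlier necessary and sufficient condition for convergence with such distances.

This paper gives such a condition. For both constructions, the IPA converges on all problems (1) satisfying (A1) below exactly when

$$\lim_{t\downarrow0}t\phi'(t)\ \text{ exists and is finite}$$

(Theorems 4.1 and 4.2). Nothing is assumed about $\phi$ beyond the conditions that define the constructions.

When $X_*$ is bounded, stronger barriers can also converge, but their leading behavior no longer decides the matter. For trace-type distances with $\phi'(t)\sim-t^{-1-q}$, oscillations of $\phi'$ of order $o(t^{-1-q/2})$ are harmless, while oscillations of order $t^{-1-q/2}$ cause divergence (Theorem 5.1). For instance, the kernel

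$$t^2+t^{-1}+\tfrac12t^{-\theta}\sin\ln t,\qquad 0\le\theta<1,$$

gives convergence on all problems with bounded $X_*$ if and only if $\theta<1/2$. The positive results come from a comparison theorem (Theorem 3.1), which carries the o-minimal argument of [6,7] over to kernels that need not be definable.

We take $n_i\ge2$ throughout, since a half-line is the slice $x_2=0$ of $\mathcal K^2$. The standing assumption is:

**(A1)** $X_*\neq\emptyset$, $x^0\in\mathcal V\cap\operatorname{int}\mathcal K$, $\lambda_k>0$, and $\sigma_k:=\lambda_1+\cdots+\lambda_k\to\infty$.

## 2. Preliminaries

We use the trace inner product $\langle x,y\rangle=2x^Ty$ and its norm; this choice does not affect $H$. Each $x$ has a spectral factorization $x=\sum_{j=1}^{2d}s_ju_j$, obtained blockwise as in [1, Section 2]. The $u_j$ are orthonormal, belong to $\mathcal K$, and sum to the identity $e$. For a scalar function $F$ we put

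$$F(x)=\sum_jF(s_j)u_j,\qquad \operatorname{tr}F(x)=\sum_jF(s_j).$$

The map $x\mapsto F(x)$ is continuous if $F$ is. If $F$ is continuously differentiable and (strictly) convex, then so is $\operatorname{tr}F$, and its gradient is $F'(x)$ [1, Lemma 2.2].

The following identity is the device used in the standard proof of Klein's inequality.

**Lemma 2.1.** *Let $x=\sum_js_ju_j$ and $y=\sum_lt_lu'_l$ be spectral factorizations, and put $\pi_{jl}=\langle u_j,u'_l\rangle$. The matrix $(\pi_{jl})$ is doubly stochastic, and for all scalar functions $F,G$,*

$$
\langle F(x)-G(y),x-y\rangle=\sum_{j,l}\pi_{jl}\,(F(s_j)-G(t_l))(s_j-t_l).\tag{3}
$$

*In particular, $\|x-y\|^2=\sum\pi_{jl}(s_j-t_l)^2$. If $F$ is strictly increasing on the spectral values of $x$ and $y$, then $\langle F(x)-F(y),x-y\rangle>0$ unless $x=y$.*

**Proof.** Self-duality of $\mathcal K$ gives $\pi_{jl}\ge0$. The row and column sums are $\langle u_j,e\rangle=\langle e,u'_l\rangle=1$. Expanding both sides gives (3), and the other claims follow from it. □

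We now fix the two families of distances.

**Definition 2.1.** Let $\phi$ be continuously differentiable on $(0,\infty)$, and put $w(t):=-t\phi'(t)$.

(a) We call $\phi$ a *trace kernel* if it is strictly convex and $\phi'(0+)=-\infty$. In this case $h(x)=\operatorname{tr}\phi(x)$.

(b) We call $\phi$ a *determinant kernel* if $\phi'<0$, $\phi(0+)=+\infty$, and $\phi\circ\exp$ is convex. In this case $h(x)=\sum_{i=1}^d\phi(\det x_i)$, where $x_i$ is the $i$th block.

In both cases $h$ is extended by lower semicontinuity to the boundary of $\mathcal K$, and by $+\infty$ outside $\mathcal K$.

These classes contain those given by (C1)–(C4) and (B1)–(B4) of [1], respectively. For a determinant kernel, $w$ is positive and nonincreasing, $h$ is strictly convex on $\operatorname{int}\mathcal K$ [1, Proposition 4.1], and

$$\nabla h(x)_i=-w(\det x_i)\,x_i^{-1}.$$

From now on $g:=\nabla h(x^0)$ and $L:=\ker A$. Parts (a) and (b) of the next lemma are essentially in [1, Section 5].

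**Lemma 2.2.** *Let $\phi$ be a trace or determinant kernel.*

(a) *The point $x(\tau)$ is the unique $x\in\mathcal V\cap\operatorname{int}\mathcal K$ satisfying*
$$
\tau c+\nabla h(x)-g\in L^\perp,\tag{4}
$$
*and $x^k=x(\sigma_k)$.*

(b) *The value $f(x(\tau))$ is nonincreasing and tends to $f_*$. Hence all cluster points as $\tau\to\infty$ lie in $X_*$. If $X_*$ is bounded, so is $\{x(\tau):\tau\ge1\}$.*

(c) *For a trace kernel, $x(\tau)$ is continuous. If in addition $\{\lambda_k\}$ is bounded and $\{x^k\}$ converges, then $x(\tau)$ converges.*

**Proof.** (a) The closed convex function $H(\cdot,x^0)$ has a unique minimizer, so its level sets are bounded. Since $f\ge f_*$ on the feasible set, $x(\tau)$ exists. It is interior because $h$ is essentially smooth and $\mathcal V$ meets $\operatorname{int}\mathcal K$. This gives (4), and strict convexity gives uniqueness. The same reasoning applies to each proximal step. Summing the first $k$ optimality conditions gives (4) for $x^k$ with $\tau=\sigma_k$.

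(b) For $x=x(\tau)$ and $x'=x(\tau')$, relation (4) yields
$$
0\le\langle\nabla h(x)-\nabla h(x'),x-x'\rangle=(\tau-\tau')(f(x')-f(x)).\tag{5}
$$
This proves monotonicity. Moreover, $f(x(\tau))\le f(z)+H(z,x^0)/\tau$ for every strictly feasible $z$, so the limit is $f_*$. If $X_*$ is bounded, all sublevel sets of $f$ on the feasible set are bounded.

(c) Given $R,\epsilon>0$, let $m>0$ be the minimum of $\phi'(t+\epsilon)-\phi'(t+\epsilon/2)$ over $[0,R]$. Then
$$(\phi'(s)-\phi'(t))(s-t)\ge m|s-t|\qquad\text{if }t\le R,\ |s-t|\ge\epsilon.$$
Suppose $x'$ stays bounded and the right side of (5) tends to zero. By (3), $\sum\pi_{jl}|s_j-t_l|\to0$, where $s_j$ and $t_l$ are the spectral values of $x$ and $x'$. The rows of $(\pi_{jl})$ sum to one, so the $s_j$ are bounded, and therefore $\|x-x'\|\to0$.

Taking $\tau\to\tau'$ proves continuity. For the last claim take $\tau'=\sigma_k$ and $\tau\in[\sigma_k,\sigma_{k+1}]$. The right side of (5) is then at most $\lambda_{k+1}(f(x^k)-f_*)$, which tends to zero. □

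## 3. A comparison theorem for central paths

A function is called *definable* if it is definable in the real field with exponentiation. Examples are $\ln t$, all real powers of $t$, and their linear combinations. This structure is o-minimal [14]. Consequently, a definable function of $\tau$ has a limit in $[-\infty,+\infty]$ as $\tau\to\infty$ [15, Chapter 3].

**Definition 3.1.** A *model kernel* is a definable trace kernel $\chi$ for which $\chi'(t)-t$ is nondecreasing.

For a model kernel, $\operatorname{tr}\chi$ is strongly convex. Hence for every vector $a$ and every $\tau>0$ there is a unique $y=y(\tau;a)\in\mathcal V\cap\operatorname{int}\mathcal K$ with
$$
\tau c+\chi'(y)-a\in L^\perp.\tag{6}
$$
For $\delta>0$ and a function $F$ on $(0,\infty)$, we write $F_\delta(t):=F(\max\{t,\delta\})$.

**Lemma 3.1.** *Let $\chi$ be a model kernel.*

(a) *If $y(\tau_k;a)\to\hat x$ for some sequence $\tau_k\to\infty$, then $y(\tau;a)\to\hat x$ as $\tau\to\infty$.*

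(b) *If $y(\tau;a)\to\hat x$ and $y(\tau;a')\to\hat x'$, then for every $\delta>0$,*
$$
\big\langle(\chi'_\delta(\hat x)-a)-(\chi'_\delta(\hat x')-a'),\ \hat x-\hat x'\big\rangle\le0.\tag{7}
$$

**Proof.** (a) By (6), every coordinate of $y(\cdot\,;a)$ is definable, so it has a limit.

(b) Put $y=y(\tau;a)$ and $y'=y(\tau;a')$. By (6),
$$\langle\chi'(y)-\chi'(y'),y-y'\rangle=\langle a-a',y-y'\rangle .$$
The function $\chi'-\chi'_\delta$ is nondecreasing. By (3), replacing $\chi'$ with $\chi'_\delta$ does not increase the left side. Since $\chi'_\delta$ is continuous on $[0,\infty)$, we may then pass to the limit. □

The next theorem requires only that the graphs of $\phi'$ and $\chi'$ be asymptotically monotone with respect to each other at zero. In the proof, each cluster point of the path of $\phi$ is realized as the limit of a path of $\chi$ with a suitable linear term.

**Theorem 3.1.** *Let $\phi$ be a trace kernel. Suppose that some model kernel $\chi$ satisfies*
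$$
\liminf_{s,t\downarrow0}\ (\phi'(s)-\chi'(t))(s-t)\ge0.\tag{8}
$$
*Then every central path of $\phi$ that is bounded as $\tau\to\infty$ converges.*

**Proof.** Let $\hat x$ and $\hat x'$ be cluster points. Choose $\delta>0$ smaller than all their positive spectral values, and set
$$F=\phi'_\delta-\chi'_\delta,\qquad a=g-F(\hat x),\qquad a'=g-F(\hat x').$$

We first show that $y(\tau;a)\to\hat x$. Take $\tau_k\to\infty$ with $x:=x(\tau_k)\to\hat x$, and put $y:=y(\tau_k;a)$. By (4) and (6),
$$\langle\phi'(x)-F(\hat x)-\chi'(y),\,x-y\rangle=0.$$
Since $F(x)\to F(\hat x)$, identity (3) gives
$$
\sum_{j,l}\pi_{jl}\,E(s_j,t_l)=o(1)\|x-y\|,\qquad E(s,t):=(\phi'(s)-F(s)-\chi'(t))(s-t).\tag{9}
$$
We order the spectral values $s_j$ of $x$ so that each converges. We claim that, uniformly in $t>0$,
$$
E(s_j,t)\ge(s_j-t)^2-o(1).\tag{10}
$$

If $s_j$ has a positive limit, then eventually $\phi'(s_j)-F(s_j)=\chi'(s_j)$. In this case (10) holds because $\chi'(t)-t$ is nondecreasing.

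If $s_j\to0$, then eventually $F(s_j)=F(0)$. Fix $\epsilon>0$. By (8), there is $t_0\in(0,\delta)$ such that $E(s,t)-(s-t)^2\ge-\epsilon$ for all $s,t\le t_0$. For $t>t_0>s$,
$$E(s,t)-(s-t)^2=(t-s)\big[\chi'(t)-t+s+F(0)-\phi'(s)\big].$$
The bracket is at least $\chi'(t_0)-t_0+F(0)-\phi'(s)$, which is positive for small $s$. This proves (10).

From (9) and (10) we get $\|x-y\|^2\le o(1)\|x-y\|+o(1)$, so $y\to\hat x$. By Lemma 3.1(a), $y(\tau;a)\to\hat x$. In the same way, $y(\tau;a')\to\hat x'$.

Now $\chi'_\delta(\hat x)-a=\phi'_\delta(\hat x)-g$, and similarly for $\hat x'$. Thus (7) becomes
$$\langle\phi'_\delta(\hat x)-\phi'_\delta(\hat x'),\ \hat x-\hat x'\rangle\le0.$$
The function $\phi'_\delta$ is strictly increasing on $\{0\}\cup(\delta,\infty)$, and this set contains the spectral values of both points. Lemma 2.1 gives $\hat x=\hat x'$. □

## 4. Proximal distances that converge on every solvable problem

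We first show that the path stays bounded when $w$ does, even if $X_*$ is unbounded.

**Proposition 4.1.** *If $\phi$ is a trace kernel and $w$ is bounded near zero, then the central path is bounded.*

**Proof.** Choose $\delta>0$ below the spectral values of $x^0$, and let $\Phi$ be a primitive of $\phi'_\delta$ on $\mathbb R$. The function $G(x)=\operatorname{tr}\Phi(x)-\langle g,x\rangle$ is convex. It is strictly convex near $x^0$, and $\nabla G(x^0)=0$. So $x^0$ is its only minimizer, and its level sets are bounded.

For $x=x(\tau)$ put $S=\phi'_\delta(x)-\phi'(x)\in\mathcal K$. Then
$$\langle S,x\rangle=\sum_{s_j<\delta}s_j(\phi'(\delta)-\phi'(s_j))\le C,$$
with $C$ independent of $\tau$. Fix $z\in X_*$. By (4), $\langle\phi'(x)-g,x-z\rangle=-\tau(f(x)-f_*)\le0$. Therefore
$$G(x)-G(z)\le\langle\phi'_\delta(x)-g,x-z\rangle\le\langle S,x-z\rangle\le C.\qquad\square$$

For the counterexamples we use rotated coordinates. When $n\ge3$, the triple $(p,v,r)\in\mathbb R\times\mathbb R^{n-2}\times\mathbb R$ stands for the vector $(\frac{p+r}2,\frac{p-r}2,v)$. It lies in $\mathcal K^n$ exactly when $p,r\ge0$ and $pr\ge\|v\|^2$. Its spectral values $\alpha\ge\beta$ satisfy
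$$\alpha\ge\max\{p,r\},\qquad(\alpha-p)(\alpha-r)=\|v\|^2 .$$
In $\mathcal K^2$ we write $[s,t]$ for the vector $(\frac{s+t}2,\frac{s-t}2)$, whose spectral values are $s$ and $t$.

Let $\phi$ be a trace kernel. For an interior point $x=(p,v,r)$ put
$$B=\phi(\alpha)+\phi(\beta),\qquad\Lambda=\frac{\phi'(\alpha)-\phi'(\beta)}{\alpha-\beta}>0,$$
with $\Lambda=1$ if $\alpha=\beta$. In these coordinates $e=(1,0,1)$, and the inner product is $pp'+2v^Tv'+rr'$. Since $\phi'(x)=\phi'(\alpha)e-\Lambda(\alpha e-x)$, the partial derivatives of $B$ are
$$
B_p=\phi'(\alpha)-\Lambda(\alpha-p),\qquad B_v=2\Lambda v,\qquad B_r=\phi'(\alpha)-\Lambda(\alpha-r).\tag{11}
$$

**Lemma 4.1.** *Let interior points $(p,v,r)$ tend to $(\hat p,0,0)$ as $\tau\to\infty$, with $B_r+\tau$ constant. If $\hat p=0$, then $B_p\to-\infty$. If $\hat p>0$, then*
$$
\Lambda\sim\frac{\tau}{\hat p},\qquad B_p=\phi'(\alpha)-(1+o(1))\frac{\tau\|v\|^2}{\hat p^{\,2}}.
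$$

**Proof.** We have $\alpha\to\hat p$ and $B_p\le\phi'(\alpha)$, which settles the case $\hat p=0$. If $\hat p>0$, then (11) gives $\Lambda(\alpha-r)=\tau+O(1)$. It remains to substitute $\alpha-p=\|v\|^2/(\alpha-r)$ in $B_p$. □

Consider the following two problems over $\mathcal K^3\times\mathcal K^2$:
$$
\min\ r\quad\text{s.t.}\quad(p,v,r)\in\mathcal K^3,\quad[v,1]\in\mathcal K^2,\tag{T1}
$$
$$
\min\ r\quad\text{s.t.}\quad(p,v,r)\in\mathcal K^3,\quad[v,2-p]\in\mathcal K^2.\tag{T2}
$$
Both are strictly feasible. Their solutions are the points with $v=r=0$, where $p\ge0$ in (T1) and $0\le p\le2$ in (T2). By (4), the partial derivatives of $\tau f+h$ with respect to the free variables $p,v,r$ are constant along any central path.

**Theorem 4.1.** *For a trace kernel $\phi$, the following are equivalent.*

(a) *$w(t)=-t\phi'(t)$ has a finite limit as $t\downarrow0$.*

(b) *For all problems, starting points and steps satisfying (A1), the central path and the IPA converge to a solution.*

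(c) *The IPA converges on (T1) for some starting point and some bounded steps satisfying (A1).*

*Moreover, suppose that $w$ has no limit in $[0,+\infty]$ as $t\downarrow0$. Then on (T2) the IPA sequence is bounded and divergent, for every starting point and all bounded steps satisfying (A1).*

**Proof.** (a)⇒(b). Let $w_0=w(0+)\ge0$, and take the model kernel
$$\chi(t)=t^2-\sqrt t-w_0\ln t.$$
Then $w_\chi(t):=-t\chi'(t)\to w_0$ as well. The arithmetic–geometric mean inequality gives
$$
\Big(\frac{\nu}{t}-\frac{\mu}{s}\Big)(s-t)\ge-(\sqrt\mu-\sqrt\nu)^2\qquad(\mu,\nu\ge0,\ s,t>0).\tag{12}
$$
With $\mu=w(s)$ and $\nu=w_\chi(t)$, which are positive for small $s,t$, this yields (8). Proposition 4.1, Theorem 3.1 and Lemma 2.2 now give (b).

The implication (b)⇒(c) is immediate.

To prove (c)⇒(a) and the last assertion, suppose that the IPA converges on (T1) or (T2) with bounded steps. By Lemma 2.2(c), the central path converges to a point $(\hat p,0,0)$. Along the path $B_r+\tau$ is constant, and there are constants $\gamma_0,\gamma_1$ such that
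$$
2\Lambda v+\phi'(v)=\gamma_1,\qquad
B_p=\begin{cases}\gamma_0&\text{for (T1)},\\ \gamma_0+\phi'(2-p)&\text{for (T2)}.\end{cases}\tag{13}
$$
By Lemma 4.1, the second equation excludes $\hat p=0$. It then shows that $\tau v^2$ has a limit, which is finite for (T1) and lies in $[0,+\infty]$ for (T2). Multiplying the first equation by $v$ gives
$$w(v)=(1+o(1))\frac{2\tau v^2}{\hat p}+o(1).$$
The function $v(\tau)$ is positive and continuous, and it tends to zero. So it takes every small positive value, and small values occur only for large $\tau$. Thus $w$ has a limit at zero, finite in the case of (T1). Boundedness on (T2) follows from Lemma 2.2(b). □

**Example 4.1.** The function $\phi(t)=-\ln t+\frac12\sin\ln t$ satisfies $t^2\phi''(t)\ge1-1/\sqrt2$, so it is a trace kernel. It differs from the logarithmic barrier by at most $1/2$. However, $w(t)=1-\frac12\cos\ln t$ has no limit, so the IPA with constant steps diverges on (T2).

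**Example 4.2.** Let $\phi(t)=-\ln t+\epsilon\,\zeta(\ln t)$ with $\zeta(u)=\sin\big((1+u^2)^{1/4}\big)$. The derivatives $\zeta'$ and $\zeta''$ are bounded, so $\phi$ is a trace kernel for small $\epsilon>0$. It is infinite at zero, and $\phi(t)+\ln t$ changes sign infinitely often there. Hence neither [1, Theorem 5.2] nor the usual o-minimal argument applies. But $w(t)\to1$, so the IPA converges on every problem satisfying (A1).

For determinant kernels $w$ is monotone, so the only question is whether its limit is finite.

**Theorem 4.2.** *Let $\phi$ be a determinant kernel, and put $w_0=w(0+)\in(0,+\infty]$.*

(a) *If $w_0<\infty$, the central path and the IPA converge to a solution whenever (A1) holds.*

(b) *If $w_0=\infty$, then on the problem $\min\{r:(p,0,r)\in\mathcal K^3\}$ we have $\|x^k\|\to\infty$, for every starting point and all steps satisfying (A1).*

**Proof.** (a) Write $x=x(\tau)$ and $w_i=w(\det x_i)\le w_0$. For $z\in X_*$, relation (4) gives $\langle\nabla h(x)-g,x-z\rangle\le0$. This can be rewritten as
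$$
\sum_iw_i\langle x_i^{-1},z_i\rangle+\langle-g,x\rangle\le2\sum_iw_i+\langle-g,z\rangle.\tag{14}
$$
Since $-g\in\operatorname{int}\mathcal K$, the path is bounded. Hence the $w_i$ are bounded away from zero.

Let $I$ be the set of blocks $i$ for which some solution has $z_i\in\operatorname{int}\mathcal K^{n_i}$. For $i\in I$, (14) shows that $x_i^{-1}$ is bounded, so every cluster point is interior in block $i$. For $i\notin I$, every cluster point is singular in block $i$, so $w_i\to w_0$.

Take the model kernel $\chi(t)=t^2-w_0\ln t$. Given a cluster point $\hat x$, define $a$ blockwise by
$$
a_i=g_i-\nabla h(\hat x)_i+\chi'(\hat x_i)\quad(i\in I),\qquad a_i=g_i+2\hat x_i\quad(i\notin I).
$$
Let $x=x(\tau_k)\to\hat x$ and $y=y(\tau_k;a)$. By (4) and (6),
$$\langle\nabla h(x)-g+a-\chi'(y),\,x-y\rangle=0 .$$
Up to an error $o(1)$, block $i$ of $\nabla h(x)-g+a$ equals $\chi'(x_i)$ if $i\in I$, and $2x_i-w_ix_i^{-1}$ if $i\notin I$. Applying (3) in each block, together with (12) for $i\notin I$, we obtain
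$$2\|x-y\|^2\le2\sum_{i\notin I}(\sqrt{w_i}-\sqrt{w_0})^2+o(1)\|x-y\|.$$
Thus $y\to\hat x$, and Lemma 3.1(a) gives $y(\tau;a)\to\hat x$.

Define $a'$ in the same way from a second cluster point $\hat x'$, and apply (7) with $\delta$ small. Block $i$ of $\chi'_\delta(\hat x)-a+g$ equals $\nabla h(\hat x)_i$ for $i\in I$. For $i\notin I$ it equals $G(\hat x_i)$, where $G(t)=\chi'_\delta(t)-2t$.

Here $G(t)=-w_0/t$ for $t>\delta$, and $G(0)=2\delta-w_0/\delta$. So for small $\delta$, the function $G$ is strictly increasing on the spectral values of $\hat x$ and $\hat x'$. By Lemma 2.1 and the strict convexity of $\phi\circ\det$, each block contributes a nonnegative term to (7). That term vanishes only if $\hat x_i=\hat x'_i$. Hence $\hat x=\hat x'$.

(b) On the feasible set $h=\phi(pr)$. Along the path, $\partial h/\partial p=-w(pr)/p$ equals a constant $-\gamma<0$. Thus $p=w(pr)/\gamma$, while $r\to0$. If $p$ were bounded along a sequence $\tau_k\to\infty$, then $w(pr)\to\infty$ along it, a contradiction. □

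**Example 4.3.** The kernel $\phi(t)=t^{1-q}/(q-1)$, $q>1$, of [1, Example 4.2] has $w(t)=t^{1-q}$. Its iterates therefore escape to infinity on a solvable problem over a single cone.

**Remark 4.1.** For trace kernels, the convergence proof uses only Lemma 2.1, the stated properties of $\operatorname{tr}F$, and the semialgebraicity of the spectral factorization. These facts hold on every symmetric cone [16,17]. Problems (T1) and (T2) are also semidefinite programs in block-diagonal matrices of order four. Hence Theorem 4.1 holds for linear semidefinite programming as well.

## 5. Central paths of power-type barriers

If $w(t)\to\infty$, the problem (T1) that defeats the kernel has an unbounded solution set. It remains to ask what happens when $X_*$ is bounded. We study this for trace kernels that are asymptotic to a power. Multiplying $\phi$ by a positive constant only rescales $\tau$, so we normalize the leading coefficient.

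Fix $q>0$, put $\kappa=2^{1/q}$, and consider the following problem in the free variables $p,\xi_1,\xi_2,r_0,r_1$:
$$
\begin{aligned}
\min\ \ &r_0+r_1\\
\text{s.t.}\ \ &(p,\ \xi_1-\xi_2,\ r_0)\in\mathcal K^3,\qquad(1,\ (\xi_1,\xi_2),\ r_1)\in\mathcal K^4,\\
&[\xi_1,\ 2-p]\in\mathcal K^2,\qquad[\kappa\xi_2,\ \kappa\xi_2]\in\mathcal K^2.
\end{aligned}\tag{T3}
$$
It is strictly feasible. Its solution set is the segment $0\le p\le2$, with all other variables zero.

The two $\mathcal K^2$ blocks contribute $\phi(\xi_1)+2\phi(\kappa\xi_2)$ to $h$. For a pure power $t^{-q}$ this expression is symmetric in $\xi_1$ and $\xi_2$. The difference $\xi_1-\xi_2$ therefore measures the deviation of $\phi$ from a power, and the first block transmits this deviation to $p$.

**Theorem 5.1.** *Let $q>0$, and let $\phi$ be a trace kernel with $\phi'(t)\sim-t^{-1-q}$ as $t\downarrow0$. Define $\omega$ by*
$$\phi'(t)=-t^{-1-q}+\omega(t)\,t^{-1-q/2}.$$

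(a) *If $\omega$ has a finite limit at zero, the central path and the IPA converge to a solution whenever (A1) holds and $X_*$ is bounded.*

(b) *If $\omega$ has no limit in $[-\infty,+\infty]$ at zero, then on (T3) the central path is bounded and divergent as $\tau\to\infty$, for every starting point. The same holds for the IPA sequence, for all bounded steps satisfying (A1).*

*In particular, if $\liminf_{t\downarrow0}|\omega(t)|<\infty$, then convergence on all problems with bounded $X_*$ is equivalent to the existence of a finite limit $\omega(0+)$.*

**Proof.** (a) Let $\omega_0=\omega(0+)$ and
$$\chi(t)=\frac{t^{-q}}q-\frac{2\omega_0}{q}\,t^{-q/2}+\frac N2t^2 .$$
For $N$ large, $\chi''(t)\ge1+t^{-2-q}$ on $(0,\infty)$, so $\chi$ is a model kernel. We verify (8).

For $s\le1$ put $\rho=s^{1+q/2}\le s$. Then $\phi'(s)=\chi'(s)+\epsilon(s)/\rho$, where $\epsilon(s)\to0$. On $(0,2s]$ we have $\chi''\ge m\rho^{-2}$ with $m=2^{-2-q}$. Writing $D=|s-t|/\rho$, we get
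$$|\chi'(s)-\chi'(t)|\ge\frac{m\min\{D,1\}}{\rho}.$$
Once $|\epsilon(s)|\le m$, it follows that
$$
(\phi'(s)-\chi'(t))(s-t)\ge D\big(m\min\{D,1\}-|\epsilon(s)|\big)\ge-\frac{\epsilon(s)^2}{4m}.
$$
So (8) holds, and Theorem 3.1 and Lemma 2.2 give (a).

(b) By Lemma 2.2, it suffices to show that convergence of the central path forces $\omega$ to have a limit in $[-\infty,+\infty]$. Suppose that the path converges, with $p\to\hat p$. Put $v=\xi_1-\xi_2$. Let $\Lambda_0$ and $\Lambda_1$ be the coefficients in (11) for the blocks in $\mathcal K^3$ and $\mathcal K^4$.

*Step 1: stationarity.* The equations for $r_0$ and $r_1$ show that Lemma 4.1 applies to both blocks. The equation for $p$ is $B_p=\gamma_0+\phi'(2-p)$, as in (13). Hence $\hat p>0$, and
$$
\Lambda_0\sim\tau/\hat p,\qquad\Lambda_1\sim\tau,\qquad\tau v^2\ \text{ has a limit in }[0,+\infty].\tag{15}
$$

Put $\eta(t)=\omega(t)t^{q/2}$. Then $\phi'(t)=-t^{-1-q}(1-\eta(t))$ and $\eta(0+)=0$. Write $\eta_1=\eta(\xi_1)$ and $\eta_2=\eta(\kappa\xi_2)$. Since $2\kappa^{-q}=1$, the equations for $\xi_1$ and $\xi_2$ are
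$$
\begin{aligned}
2\Lambda_1\xi_1+2\Lambda_0v-\xi_1^{-1-q}(1-\eta_1)&=\gamma_1,\\
2\Lambda_1\xi_2-2\Lambda_0v-\xi_2^{-1-q}(1-\eta_2)&=\gamma_2,
\end{aligned}\tag{16}
$$
with constants $\gamma_1,\gamma_2$.

*Step 2: the difference of the two equations.* Subtraction gives
$$
(2\Lambda_1+4\Lambda_0)v+(\xi_2^{-1-q}-\xi_1^{-1-q})(1-\eta_2)=-\xi_1^{-1-q}(\eta_1-\eta_2)+O(1).\tag{17}
$$
For large $\tau$, both terms on the left have the sign of $v$. The right side is $o(\xi_1^{-1-q})$, so the second term is too, and therefore $\xi_1/\xi_2\to1$. Adding the equations (16) now gives
$$\xi_1^{-2-q}\sim\xi_2^{-2-q}\sim2\tau.$$
By the mean value theorem, the left side of (17) equals $(M+o(1))\tau v$, where $M=2+4/\hat p+2(1+q)$.

Define the continuous function
$$\Omega(\tau)=\frac{\eta_1-\eta_2}{\xi_1^{q/2}}.$$
Since $\xi_1^{-1-q/2}\sim\sqrt{2\tau}$, dividing (17) by $\sqrt\tau$ yields
$$(M+o(1))\sqrt\tau\,v=-(\sqrt2+o(1))\,\Omega(\tau)+o(1).$$
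By (15), $|\Omega|$ has a limit in $[0,+\infty]$. By continuity, $\Omega$ itself has a limit $\Omega_\infty\in[-\infty,+\infty]$.

*Step 3: recovering $\omega$.* For every small $t>0$ choose $\tau(t)\ge1$ with $\kappa\xi_2(\tau(t))=t$, and put $t^+=\xi_1(\tau(t))$. As $t\downarrow0$ we have $\tau(t)\to\infty$ and $t^+/t\to1/\kappa<1$. By the definition of $\Omega$,
$$\eta(t^+)-\eta(t)=\Omega(\tau(t))\,(t^+)^{q/2}.$$
Set $t_0=t$ and $t_{n+1}=t_n^+$. For small $t$ this sequence decreases to zero geometrically, at a rate independent of $t$. Since $\eta(0+)=0$, summation gives
$$
\omega(t)=-\sum_{n\ge0}\Omega(\tau(t_n))\Big(\frac{t_{n+1}}t\Big)^{q/2}.\tag{18}
$$
As $t\downarrow0$, we have $\Omega(\tau(t_n))\to\Omega_\infty$ uniformly in $n$. For each fixed $n$, $(t_{n+1}/t)^{q/2}\to2^{-(n+1)/2}$.

If $\Omega_\infty$ is finite, dominated convergence gives $\omega(t)\to-\Omega_\infty/(\sqrt2-1)$. If $\Omega_\infty$ is infinite, then for small $t$ all terms of (18) have the same sign, and the first tends to infinity in absolute value. Hence $\omega(t)\to-\Omega_\infty$. In both cases $\omega$ has a limit, which proves (b). □

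**Example 5.1.** For $0\le\theta<1$ let
$$\phi(t)=t^2+t^{-1}+\tfrac12t^{-\theta}\sin\ln t.$$
The second derivative of the last term is at most $\frac12\sqrt{10}\,t^{-2-\theta}$ in absolute value. This is less than $2+2t^{-3}$, so $\phi$ is a trace kernel. With $q=1$,
$$\omega(t)=2t^{5/2}+\tfrac12t^{1/2-\theta}(\cos\ln t-\theta\sin\ln t).$$
For $\theta<1/2$ we have $\omega(t)\to0$, and the IPA converges on all problems with bounded $X_*$. For $\theta\ge1/2$ the function $\omega$ has no limit, and the IPA with constant steps diverges on (T3). All these kernels are asymptotic to the inverse barrier $1/t$, together with their first two derivatives.

The kernels in Examples 4.1 and 5.1 are real analytic on $(0,\infty)$ and satisfy (C1)–(C4) of [1]. The divergence therefore occurs within the class of distances introduced there.

## 6. Conclusions

For linear objectives, the boundary continuity required in [1, Theorem 5.2(a)] can be replaced by the existence of a finite limit of $t\phi'(t)$, as far as convergence of the iterates is concerned. No weaker condition suffices over products of second-order cones. The same criterion governs the distances of determinant type. For bounded solution sets and trace kernels with $\phi'(t)\sim-t^{-1-q}$, the critical size of an oscillation of $\phi'$ is $t^{-1-q/2}$, the square root of the curvature of the power barrier up to a constant.

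The classification for bounded solution sets is not complete. Theorem 5.1 does not decide the case $\omega\to\pm\infty$, and it does not cover kernels with $w\to\infty$ that are not asymptotic to a power. We have also not treated inexact steps or the reversed distances of [1].
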